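# Ordering shuffled trajectories of random asymmetric kinetic Ising models: overlap matrices and recovery thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a trajectory of a kinetic Ising model with unknown random asymmetric couplings can be put back in order after its configurations have been shuffled. We consider $N$ spins with Gaussian couplings and parallel dynamics in zero field, run from a uniformly random state for at most $N^{1/2-\epsilon}$ steps. Consecutive configurations are then no closer than any other two. Nevertheless, we prove that a polynomial time spectral algorithm recovers the order of $T$ consecutive configurations exactly, up to reversal, with probability tending to one. This holds at every fixed and known inverse temperature $0<\beta\le\infty$, however slowly $T$ tends to infinity. If the initial state is among the data, the direction of time is recovered too. For $\beta\to0$, recordings that include the initial state and $T\le N^{1/3-\epsilon}$, exact recovery up to reversal has a sharp information theoretic threshold at $\beta^4T=4\log T$.

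## 1. Introduction

Kinetic Ising models with random asymmetric couplings are a standard test case for reconstructing a network from its activity [1–3]. We take $N$ spins with independent couplings $J_{ij}\sim\mathcal N(0,1/N)$ for $i\ne j$, and $J_{ii}=0$. The configuration at time $t$ is a vector $x_t\in\{\pm1\}^N$, which we call a *frame*. The first frame is uniform and independent of $J$. All spins are then updated independently according to

$$P(x_{t+1,i}=y\mid x_t,J)=\tfrac12\big[1+y\tanh\big(\beta(Jx_t)_i\big)\big].\tag{1}$$

For $\beta=\infty$ the hyperbolic tangent is replaced by the sign. Probabilities always include the average over $J$.

Bachschmid-Romano and Opper [1] computed the learning curve of the mean field estimator of Mézard and Sakellariou [2] for this model. Their replica calculation keeps the equal time correlations between spins and treats the input configurations at different times as independent. The equal time correlations have been studied further in related networks [4, 5].

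If the frames really were independent, nothing in them would reveal their order. This suggests a question. Suppose that we receive $T$ consecutive frames in random order and do not know $J$. *Can the time stamps be restored?*

The obvious methods fail. A frame is no closer to its successor than to any other frame. Nor can we fit the couplings first when $T\ll N$, since the data contain only $NT$ bits about $N^2$ parameters.

We show that the order can nevertheless be recovered. For every fixed $\beta>0$ and runs of at most $N^{1/2-\epsilon}$ steps, it is enough that $T\to\infty$, and the algorithm takes polynomial time (Theorem 1). The order is obtained up to reversal, and with its direction if the initial state was recorded. When $\beta\to0$, the initial state is recorded and $T\le N^{1/3-\epsilon}$, the threshold for exact recovery up to reversal is $\beta^4T=4\log T$ (Theorem 2).

Earlier work on data without time stamps concerns other regimes. Dettmer, Nguyen and Berg [6] infer asymmetric couplings from many independent samples of the steady state. Methods for unordered observations of linear systems and diffusions are given in [7, 8]. Araya and Tyagi [9] order a shuffled autoregressive series with the help of an ordered, correlated copy. We know of no earlier guarantee for ordering a trajectory that is much shorter than the dimension of an unknown network.

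Our starting point is that the dynamics propagates the overlap between two frames. For macroscopic overlaps this is classical [10]. We prove it for the fluctuations of size $N^{-1/2}$, jointly for all pairs of frames. Ordering then becomes the problem of matching one random matrix with itself.

For *two* correlated Wigner matrices with independent pairs of entries, the sharp matching threshold is due to Ganassali [11] and Wu, Xu and Yu [12]. Ding and Li [13] gave a polynomial time iterative algorithm for every constant correlation. Those theorems do not apply here, because there is only one matrix and it is correlated with all of its shifts. We borrow from [13] the idea of guessing a bounded number of seeds, but replace the iteration by a single eigenvalue problem on candidate pairs. Such eigenvalue problems are a known heuristic in computer vision [14].

## 2. Estimators

We run the dynamics up to time $n=t_0+T$, discard the first $t_0\ge0$ frames and shuffle the others uniformly. The temperature is known. It enters through

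$$a=E[g\tanh(\beta g)],\qquad r=a^2\le 2/\pi,\qquad v=(1-r^2)^{-1},$$

where $g$ is standard Gaussian.

The mean field estimator of the couplings is $a^{-1}\hat D\hat C^{-1}$, with $\hat C$ and $\hat D$ the empirical equal time and time delayed correlation matrices [2]. Shuffling destroys $\hat D$. To restore it we use the overlaps

$$Z_{st}=x_s\cdot x_t/\sqrt N\quad(s\ne t),\qquad Z_{ss}=0 .$$

A *matching* is an injective map $\pi$, without fixed points, from a subset of the recorded frames into the recorded frames. We interpret $\pi(s)$ as the proposed successor of $s$. Its *score* is

$$\mathcal S(\pi)=\sum_{\{s,t\}}Z_{st}Z_{\pi(s)\pi(t)},\tag{2}$$

where the sum runs over unordered pairs in the domain of $\pi$. Every ordering of the frames defines a matching, and its reversal has the same score.

The *maximum score estimator* maximises (2) over all orderings. It will attain the optimal threshold, but it is an exhaustive search.

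The *spectral estimator* avoids this search. Put $K=\lceil C_0r^{-2}\log(2/r)\rceil$, where $C_0$ is a large absolute constant.

1. For each list $u_0,\dots,u_K$ of distinct frames (the *seed*), give every frame $w$ the two sign patterns
$$\chi(w)=(\operatorname{sgn}Z_{wu_{j-1}})_{j=1}^K,\qquad \chi'(w)=(\operatorname{sgn}Z_{wu_j})_{j=1}^K,$$
with $\operatorname{sgn}0=1$. Let $\mathcal C$ be the set of ordered pairs $w\ne w'$ with $\chi(w)\cdot\chi'(w')\ge rK/4$. Skip the seed if $\mathcal C$ is empty.
2. Maximise $\operatorname{Tr}(X^\top ZXZ)$ over $T\times T$ matrices supported on $\mathcal C$ with $\|X\|_F=1$. An additive error of 1 is allowed. Keep the pairs with $|X_{ww'}|>1/(2\sqrt T)$, and then delete all pairs that share a first or a second entry with another pair. The result is a matching.
3. Among the matchings obtained from all seeds, let $\hat\pi$ have the largest score.
4. Declare that $w'\neq w$ follows $w$ if $\sum_sZ_{ws}Z_{w'\hat\pi(s)}>rT/2$.
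5. If $t_0=0$, orient the resulting chain so that it starts at the end frame $w$ with the smaller value of $\sum_sZ_{ws}^2$.

Step 2 is a symmetric eigenvalue problem of dimension at most $T^2$. The total cost is $O(NT^2)+T^{K+O(1)}$.

## 3. Statistics of overlap matrices

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $C,c$ denote positive absolute constants.

Let $g_{st}=g_{ts}$, $s<t$, be independent standard Gaussians. Define a symmetric matrix $G$ with zero diagonal by

$$G_{st}=rG_{s-1,t-1}+g_{st}\quad(1\le s<t),\qquad G_{0t}=0.\tag{3}$$

The diagonals of $G$ are independent autoregressive sequences. Their stationary variance $v=1/(1-a^4)$ agrees with the normalised second moment of the equal time correlation matrix computed in [1].

**Proposition 1.** *Fix $\epsilon,\kappa,D>0$ and let $n\le N^{1/2-\epsilon}$. The frames can be coupled with $G$ so that, for large $N$ and uniformly in $\beta\in(0,\infty]$, with probability at least $1-N^{-D}$,*

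$$\max_{t\le n}\Big(\sum_{s<t}(Z_{st}-G_{st})^2\Big)^{1/2}\le N^{\kappa}\frac n{\sqrt N}.\tag{4}$$

In particular $Z_{t,t+1}$ has the same limiting law as the overlap of $x_t$ with any later frame. The proof uses two lemmas, established in appendices A and B.

**Lemma 2.** *Let $h_0,h_1,\dots,h_k$ be jointly Gaussian, centred and of unit variance. Let $I+H$ be the covariance of $(h_1,\dots,h_k)$, and let $q_s=E[h_0h_s]$. Suppose that $\|H\|,|q|\le\delta\le c$, that $\|q\|_\infty\le\eta$ and that $k\eta\delta^2\le1$. For $y\in\{\pm1\}^k$ and $f(h)=\tanh\beta h$, put*

$$m=\frac{E\big[f(h_0)\prod_s(1+y_sf(h_s))\big]}{E\big[\prod_s(1+y_sf(h_s))\big]},\qquad b=(q-rHq)\cdot y .$$

*Then $|m-rb|\le C(|b|^3+\delta^3+k\eta\delta^2)$.*

**Lemma 3.** *Let $w_1,\dots,w_N\in\mathbb R^k$ satisfy $|w_i|^2\le n/N$ and $\frac12I\preceq\sum_iw_iw_i^\top\preceq2I$. Let $|m_i|\le\frac12$ and $\Sigma=\sum_i(1-m_i^2)w_iw_i^\top$. Independent signs $y_i$ with means $m_i$ can be coupled with a standard Gaussian vector $g$ so that, for every $q\ge2$,*

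$$\Big(E\Big|\sum_i(y_i-m_i)w_i-g\Big|^q\Big)^{1/q}\le C_q\Big(n\sqrt{\tfrac{\log N}N}+\|\Sigma-I\|_F\Big).$$

**Proof of Proposition 1.** Given $x_1,\dots,x_t$, the rows of $J$ are independent, because both prior and likelihood factorise over rows. The spins of $x_{t+1}$ are therefore conditionally independent. Let $m_{t+1}$ be the vector of their conditional means. We generate the frames successively from these conditional laws.

Let $Z^{(t)}$ be the overlap matrix of the first $t$ frames, and put

$$z_t=(Z_{st})_{s<t},\qquad Y_t=(x_2,\dots,x_t),\qquad \lambda=N^{1/6}+\sqrt n,\qquad \ell=N^{\kappa'} .$$

Call $t$ *regular* if

$$\max_{s,u\le t}|Z_{su}|\le\ell,\qquad\|Z^{(t)}\|\le\ell\sqrt n,\qquad\|Y_t\|_{2\to6}\le\ell\lambda .\tag{5}$$

We write $\lesssim$ for an inequality up to a factor $C\ell^C$. We choose $\kappa'>0$ so small that all these factors are less than $N^{\min(\kappa,\epsilon,1/12)/2}$.

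*The conditional mean.* Let $t$ be regular and fix a spin $i$. Under the prior, the fields $(Jx_s)_i$ have variance $1-1/N$ and correlations

$$\frac{\sqrt NZ_{su}-x_{s,i}x_{u,i}}{N-1}=\frac{Z_{su}}{\sqrt N}+O(1/N).$$

By Bayes' formula, $m_{t+1,i}$ is the quantity $m$ of Lemma 2, with $y_s=x_{s+1,i}$, $\delta\lesssim\sqrt{n/N}$ and $\eta\lesssim N^{-1/2}$. The inverse temperature becomes $\beta\sqrt{1-1/N}$, which changes $r$ by $O(1/N)$. The $O(1/N)$ corrections to the correlations change $b$ by $\lesssim n/N$. Since $n^2N^{-3/2}\le n/N$, we obtain

$$|m_{t+1,i}-rb_i|\lesssim|b_i|^3+\frac nN,\qquad b=N^{-1/2}Y_t\big(z_t-rN^{-1/2}Z^{(t-1)}z_t\big).$$

By (5), $\|b\|_6\lesssim\lambda\sqrt{n/N}$, and hence $\|b\|_6^3\lesssim n/\sqrt N$. Using also $\|Y_t\|\le(1+o(1))\sqrt N$, we get

$$\big|m_{t+1}-rN^{-1/2}Y_tz_t\big|\lesssim\frac n{\sqrt N},\qquad\|m_{t+1}\|_6\lesssim\lambda\sqrt{\frac nN}.\tag{6}$$

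In particular $\|m_{t+1}\|_\infty=o(1)$ and $|m_{t+1}|^2\lesssim n$.

*The new overlaps.* Put $W=N^{-1/2}(x_1,\dots,x_t)$, so that $W^\top W=I+N^{-1/2}Z^{(t)}$ and $N^{-1/2}Y_tz_t=W(0,z_t)$. Then (6) gives

$$z_{t+1}=W^\top x_{t+1}=r\,(0,z_t)+W^\top(x_{t+1}-m_{t+1})+e,\qquad|e|\lesssim n/\sqrt N .$$

Apply Lemma 3 to the rows of $W$. Here $\|\Sigma-I\|_F\lesssim n/\sqrt N+n^2/N\lesssim n/\sqrt N$. By Markov's inequality with large $q$, the middle term equals a fresh standard Gaussian vector up to an error $\lesssim n/\sqrt N$, except with probability $N^{-D-2}$.

We use this vector as $(g_{s,t+1})_{s\le t}$. From the first irregular time on, we use independent Gaussians instead. Subtracting (3) and summing a geometric series proves (4) up to and including the first irregular time.

*All times are regular.* Outside an event of probability $o(N^{-D})$, we have $\max|G_{st}|\le\log N$ and $\|G\|\le\sqrt n\log N$. With (4), this shows that the first two conditions in (5) cannot be the first to fail.

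For the third, let $\zeta$ have columns $x_t-m_t$, set to zero after the first irregular time. By Hoeffding's lemma, applied successively, $u^\top\zeta u'$ is 1-sub-Gaussian for fixed unit vectors $u,u'$. A union bound over nets and sets of rows shows that, with probability $1-o(N^{-D})$, every submatrix of $j$ rows has norm at most $C(\sqrt n+\sqrt j\log N)$.

For every unit $u'$, the $j$-th largest entry of $\zeta u'$ in absolute value is then at most $C(\sqrt{n/j}+\log N)$. Thus $\|\zeta\|_{2\to6}\le C\lambda\log N$. By (6), the matrix of means has $2\to6$ norm at most $\sqrt n\max_t\|m_t\|_6=o(\lambda)$. So the third condition cannot fail first either. ∎

## 4. Recovering the time shift from the spectral approach

For the analysis we renumber the recorded frames $1,\dots,T$ in their true order, and restrict $Z$ and $G$ to them. By (3),

$$E[G_{st}G_{s't'}]=vr^{|d|}(1-r^{2j})\quad\text{if }\{s',t'\}=\{s+d,t+d\},\tag{7}$$

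where $j=t_0+\min(s,t,s',t')$. The covariance vanishes in all other cases. A nonzero value lies between $r^{|d|}$ and $vr^{|d|}$.

Regarded as a vector indexed by unordered pairs, $G$ has a covariance matrix of norm at most $(1-r)^{-2}$. Consider a quadratic form $U=\sum A_{ee'}G_eG_{e'}$ with $A$ symmetric and $\|A\|\le2$. Diagonalising it gives

$$\log Ee^{\theta(U-EU)}\le\theta^2\|A\|_F^2\,\big(1+C(r+|\theta|)\big),\qquad|\theta|\le c .\tag{8}$$

In the rest of this section $\beta$ is fixed, $T\to\infty$ and $n\le N^{1/2-\epsilon}$. All statements hold outside events of probability $O(T^{-D})$, for every $D$. Proposition 1 gives

$$\|Z-G\|_F=o(\sqrt T).\tag{9}$$

Put $\omega(p)=\sqrt{p\log(1/p)}$. For unit vectors $u,u'$, the Gaussian variable $u^\top Gu'$ has bounded variance. A union bound over nets and subsets, followed by (9), gives for each fixed $p<1/10$

$$\|Z\|\le C\sqrt T,\qquad\|Z_{AB}\|\le C\omega(p)\sqrt T\quad\text{whenever }|A|,|B|\le4pT.\tag{10}$$

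From now on $p=\exp(-r^2K/40)$ and $\omega=\omega(p)$. For a matching $\pi$, let $k_d(\pi)$ count the frames with $\pi(s)=s+d$.

**Lemma 4.** *For the seed $u_j=j+1$, step 2 returns a matching with $k_1\ge(1-C\omega/r)T$.*

**Proof.** *Candidate pairs.* Let $L=\lceil\log^2T\rceil$ and $\mathcal I=\{L+K+1,\dots,T\}$. Define *ideal* patterns by using $G$ in place of $Z$. Let $\mathcal C^*\subset\mathcal I\times\mathcal I$ consist of all pairs whose ideal patterns pass the test of step 1.

The diagonals of $G$ are independent. This has three consequences.

- Each ideal pattern is uniform on $\{\pm1\}^K$. By Hoeffding's inequality, a given pattern passes the test with at most $p2^K$ patterns.
- For the pair $(w,w+1)$, the $K$ products $\chi_j(w)\chi'_j(w+1)$ are independent. Each has mean at least $\frac2\pi\arcsin(r\sqrt{1-r^2})\ge0.49\,r$. The pair therefore fails the test with probability at most $p$.
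- For the pair $(w,w-1)$, each successive product involves a new diagonal. The products are independent fair signs, so the pair passes with probability at most $p$.

Such events at frames more than $K+4$ apart are independent, so their counts concentrate. Thus every ideal pattern occurs at most $n_0=\lceil2^{1-K}T\rceil$ times. At most $2pT$ pairs $(w,w+1)$ in $\mathcal I\times\mathcal I$ are missing from $\mathcal C^*$, and at most $2pT$ pairs $(w,w-1)$ belong to it.

Let $F$ contain the frames outside $\mathcal I$ and the frames whose actual and ideal patterns differ. For a small fixed $\eta$, at most $pT/2$ frames in $\mathcal I$ have $\min_j|G_{wu_j}|\le\eta$. By (9), only $o(T)$ frames have $\max_j|Z_{wu_j}-G_{wu_j}|>\eta$. Hence $|F|\le pT$, and every row and column of $\mathcal C$ has at most $4pT$ entries.

*Removing $F$.* Let $X,X'$ be supported on $\mathcal C$ and have Frobenius norm at most 1. Suppose that the nonzero rows of $X'$ lie in $F$, and let $P_F$ be the coordinate projection onto $F$. Applying (10) to the support of each column of $X$ gives

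$$|\operatorname{Tr}(X'^\top ZXZ)|\le\|Z\|\,\|P_FZX\|_F\le C\omega T .$$

The same bound holds if the nonzero columns of $X'$ lie in $F$. We may therefore replace $X$ by its restriction $X^\circ$ to $F^c\times F^c$, at a cost $C\omega T$ in the objective of step 2. Note that $X^\circ$ is supported on $\mathcal C^*$.

*The main term.* On $\mathcal I\times\mathcal I$ define $\tilde G_{st}=\sum_{k<L}r^kg_{s-k,t-k}$, with zero diagonal. Then $\|Z_{\mathcal I\mathcal I}-\tilde G\|=o(\sqrt T)$. Moreover $\tilde G$ is independent of the ideal patterns, which involve only those $g_{st}$ with $\min(s,t)\le K+1$.

Let $P$ be the coordinate projection onto $\mathcal C^*$. In appendix C we prove the key estimate

$$\big\|P\big(\tilde G\otimes\tilde G-E[\tilde G\otimes\tilde G]\big)P\big\|\le C\sqrt p\,T.\tag{11}$$

It remains to compute the mean. The covariance of $\tilde G_{st}$ and $\tilde G_{s+d,t+d}$ is a number $c_d\in[0,vr^{|d|}]$, and $c_1=vr-o(1)$. In

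$$\operatorname{Tr}(X^\top\tilde GX\tilde G)=\sum X_{ss'}X_{tt'}\tilde G_{st}\tilde G_{s't'},$$

the pairings $(s',t')=(s+d,t+d)$ contribute $c_d(\sum_sX_{s,s+d})^2$, less the terms $s=t$. Those terms, and the crossed pairings $(s',t')=(t+d,s+d)$, contribute $O(\sum_dc_d)=O(1)$ in total by Cauchy–Schwarz. Uniformly over admissible $X$, we conclude that

$$\operatorname{Tr}(X^\top ZXZ)=\sum_dc_d\Big(\sum_sX^\circ_{s,s+d}\Big)^2+O(\omega T).\tag{12}$$

*The maximiser.* Put $y^2=T^{-1}(\sum_sX^\circ_{s,s+1})^2$. The diagonal $d=1$ carries squared mass at least $y^2$. The diagonal $d=0$ is empty. On the diagonal $d=-1$ there are at most $2pT\le rT$ nonzero entries of $X^\circ$. By Cauchy–Schwarz on each diagonal, (12) is at most

$$vT\big[ry^2+r^2(1-y^2)\big]+C\omega T .$$

On the other hand, at least $(1-5p)T$ pairs $(w,w+1)$ lie in $\mathcal C\cap(F^c\times F^c)$. Their normalised indicator achieves at least $vrT-C\omega T$.

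The matrix found in step 2 therefore has $1-y^2\le C\omega/r$. Up to sign, its squared Frobenius distance from $T^{-1/2}(\delta_{w',w+1})$ is at most $C\omega/r$. Thresholding misclassifies at most $C\omega T/r$ entries, and each false pair causes at most two true pairs to be deleted. ∎

**Lemma 5.** *Uniformly over all matchings,*

$$\mathcal S(\pi)=\frac v2\sum_{d\ne0}r^{|d|}k_d(\pi)^2+o(T^2).\tag{13}$$

*Uniformly over $w\ne w'$, the sum $\sum_{s<T}Z_{ws}Z_{w',s+1}$ is at least $(r-o(1))T$ if $w'=w+1$, and is $o(T)$ otherwise.*

**Proof.** By (9) we may replace $Z$ by $G$. We compute the means from (7).

In (2), the pairs with $\pi(s)=s+d$ and $\pi(t)=t+d$ give the main term of (13), up to $O(T)$. A crossed coincidence $\pi(s)=t+d$, $\pi(t)=s+d$ occurs for at most one $t$, given $s$ and $d$. These contribute $O(T)$. By (8), a deviation of $T^{7/4}$ has probability at most $2\exp(-cT^{3/2})$, and there are at most $(T+1)^T$ matchings.

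For the second statement, the mean is at least $r(T-2)$ when $w'=w+1$. Otherwise only the term with $2s=w+w'-1$ can have nonzero mean. Apply (8), now with $\|A\|_F^2\le CT$, and take a union bound over $w,w'$. ∎

## 5. Results

**Theorem 1.** *Fix $\beta\in(0,\infty]$ and $\epsilon>0$. Let $T\to\infty$ with $t_0+T\le N^{1/2-\epsilon}$. With probability $1-O(T^{-D})$, for every $D$, the spectral estimator returns the true order or its reversal. If $t_0=0$, it returns the true order. Its running time is $O(NT^2)+T^{O(a^{-4}\log(2/a))}$.*

**Proof.** By Lemma 4 and (13), the matching chosen in step 3 has score at least $\frac v2r(1-C\omega/r)T^2$. Put $k_*=\max(k_1(\hat\pi),k_{-1}(\hat\pi))$. Since $\sum_dk_d\le T$,

$$\sum_{d\ne0}r^{|d|}k_d^2\le T\max(rk_*,r^2T).$$

For large $C_0$ the second alternative is too small. Hence $k_*\ge(1-p_1)T$, with $p_1=C\omega/r$.

Suppose that $k_*=k_1$. We compare the statistic of step 4 with the sum in Lemma 5. Each has at most $p_1T$ terms that the other lacks. By Cauchy–Schwarz, the injectivity of $\hat\pi$, and (10) applied to single rows, the two differ by at most $C\omega(p_1)^2T$.

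Since $p\le(r/2)^{C_0/40}$, this is less than $rT/4$ when $C_0$ is a large enough absolute constant. So step 4 selects exactly the pairs $(w,w+1)$. If $k_*=k_{-1}$, the same argument with $w$ and $w'$ exchanged selects exactly the pairs $(w+1,w)$.

Finally let $t_0=0$. By (7)–(9), $\sum_sZ_{1s}^2=(1+o(1))T$ and $\sum_sZ_{Ts}^2=(v+o(1))T$. As $v>1$, step 5 chooses the correct direction. ∎

The theorem includes the deterministic dynamics $\beta=\infty$. It also has a direct consequence for learning the couplings.

**Corollary.** *Fix $\beta\in(0,\infty]$ and $\epsilon>0$. Observe polynomially many (in $N$) runs of the same network, each recorded from its own independent uniform initial state and of length $T\in[N^\epsilon,N^{1/2-\epsilon}]$. Suppose that each run is shuffled internally. Then, with probability tending to one, all time stamps are restored in polynomial time. On this event the mean field and maximum likelihood estimators of $J$ can be computed exactly as from the unshuffled data.*

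**Proof.** Each run has the law considered in Theorem 1. Take a union bound with $D$ large. ∎

For $\lceil\alpha N/T\rceil$ runs, this is the amount of data studied in [1]. The loss of time stamps within these runs thus leaves the learning curve of any estimator unchanged.

At fixed temperature, any growing number of frames suffices. A threshold appears when the spins become very noisy.

**Theorem 2.** *Let $t_0=0$, $\beta=\beta_N\to0$ and $T\to\infty$ with $T\le N^{1/3-\epsilon}$. Fix $\gamma>0$.*

*(i) If $\beta^4T\ge(4+\gamma)\log T$, the maximum score estimator returns the true order or its reversal with probability tending to one.*

*(ii) If $\beta^4T\le(4-\gamma)\log T$, the probability that any estimator does so tends to zero.*

**Proof.** Here $r^2=(1+o(1))\beta^4$ and $v\to1$. Part (i) is proved in appendix D.

For (ii), let $\mathcal L=\prod_{t\ge2}\prod_i(1+m_{t,i}x_{t,i})$ be the density of the ordered frames with respect to independent uniform frames. We have $\log(1+u)\le u-u^2/2+u^3/3$ and, with high probability, $\max|m_{t,i}|=o(1)$. Therefore

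$$\log\mathcal L\le\big(\tfrac12+o(1)\big)\sum_t|m_t|^2+\sum_tm_t\cdot(x_t-m_t).$$

By (6), (4) and (8), with high probability,

$$\sum_t|m_t|^2\le(1+o(1))\,r^2\sum_{s<t}Z_{st}^2+o(T)\le(1+o(1))\frac{r^2T^2}2+o(T).$$

The last sum in the bound for $\log\mathcal L$ is a martingale whose predictable variance is at most $\sum_t|m_t|^2$. It is therefore $o(T)$ in probability. Hence $\mathcal L\le\Lambda:=\exp[(1-\gamma/5)T\log T]$ with probability tending to one.

Uniform frames are invariant under shuffling. Under their law, any estimator is correct up to reversal with probability at most $2/T!$. Under the true law its success probability is thus at most

$$P(\mathcal L>\Lambda)+2\Lambda/T!\longrightarrow0.\qquad∎$$

## 6. Outlook

The restriction to runs of at most $N^{1/2-\epsilon}$ steps comes from Proposition 1, and we do not expect it to be necessary. The most interesting extension would be to a single run of length $\alpha N$, the setting of [1], where the overlap matrix is no longer close to a Gaussian matrix.

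Near the threshold of Theorem 2 we have only an exhaustive search. The exponent in the running time of the spectral estimator grows like $\beta^{-4}\log(1/\beta)$, and it would be useful to know whether this growth is unavoidable. One could also ask whether the method survives when a finite fraction of the frames is missing.

## Appendix A. Expansion of the conditional mean

We prove Lemma 2. We use the Brascamp–Lieb moment inequality [15, Theorem 5.1]: multiplying a Gaussian density by a log-concave function and normalising does not increase the centred absolute moments, of any order at least one, of a linear functional. It applies because $1\pm f$ is log-concave, also for $\beta=\infty$.

Put $M=I-(I+H)^{-1}$. Then $\|M-H\|\le C\delta^2$, and $|M_{ss}|\le C\delta^2$ because $H_{ss}=0$. With $\varphi$ the standard Gaussian density, the posterior density of $h=(h_1,\dots,h_k)$ is proportional to

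$$e^{h^\top Mh/2}\prod_s(1+y_sf(h_s))\varphi(h_s).$$

Bars denote averages under this density.

The probability density $(1+y_sf)\varphi$ has mean $ay_s$ and variance $1-r$. Given the other coordinates, $h_s$ has this density tilted by $\exp(\vartheta_sh_s+M_{ss}h_s^2/2)$, where $\vartheta_s=\sum_{u\ne s}M_{su}h_u$. The first two derivatives of its mean $\psi_s$ with respect to $\vartheta_s$ are centred moments, so they are uniformly bounded. It follows that

$$|\psi_s-ay_s|\le C(|\vartheta_s|+\delta^2),\qquad|\psi_s-ay_s-(1-r)\vartheta_s|\le C(\vartheta_s^2+\delta^2).\tag{A.1}$$

The moment inequality also gives $\overline{\vartheta_s^2}\le\bar\vartheta_s^{\,2}+C\delta^2$.

Averaging the first bound in (A.1) yields $|\bar h-ay|\le C\delta(|\bar h|+\sqrt k)$. For small $\delta$ this implies $|\bar h-ay|\le C\delta\sqrt k$. Consequently

$$|\bar\vartheta-aHy|+|M\bar h-aHy|\le C\delta^2\sqrt k,\qquad\sum_s\overline{\vartheta_s^2}\le Ck\delta^2 .$$

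The second bound in (A.1) now gives $\|\bar h-ay-(1-r)aHy\|_1\le Ck\delta^2$. Subtracting $M\bar h$, we obtain

$$\big\|(I+H)^{-1}\bar h-a(y-rHy)\big\|_1\le Ck\delta^2.\tag{A.2}$$

Given $h$, the field $h_0$ is Gaussian with mean $\mu=q^\top(I+H)^{-1}h$ and variance $1-\rho^2$, where $\rho^2=q^\top(I+H)^{-1}q\le2\delta^2$. By (A.2), $\bar\mu=ab+O(k\eta\delta^2)$.

The function $\mu\mapsto Ef(\mu+\sqrt{1-\rho^2}\,g)$ is odd. Because $|f|\le1$, its third derivative is uniformly bounded and its slope at zero is $a+O(\delta^2)$. It therefore equals $a\mu+O(\delta^3+|\mu|^3)$. Finally $\overline{|\mu-\bar\mu|^3}\le C\delta^3$ by the moment inequality. Averaging proves the lemma. ∎

## Appendix B. Gaussian coupling of the new overlaps

We prove Lemma 3 by the martingale embedding method of Eldan, Mikulincer and Zhai [16].

Let $B_i$ be independent Brownian motions started at $m_i$. Let $\tau_i$ be the exit time of $B_i$ from $(-1,1)$, and put $y_i=B_i(\tau_i)$. Then $Ey_i=m_i$ and $E\tau_i=1-m_i^2$. Uniformly for $|m_i|\le\frac12$, the probability $P(\tau_i>u)$ is within constant factors of $\phi(u)=e^{-\pi^2u/8}$.

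Define

$$A(u)=\sum_i1\{\tau_i>u\}\,w_iw_i^\top,\qquad\bar A(u)=EA(u)\succeq c\,\phi(u)I .$$

On an extended probability space there is a $k$-dimensional Brownian motion $\tilde B$ with

$$\sum_i(y_i-m_i)w_i=\int_0^\infty A^{1/2}\,d\tilde B .$$

The vector $g'=\int_0^\infty\bar A^{1/2}d\tilde B$ is Gaussian with covariance $\Sigma$.

Choose $u_0$ with $\phi(u_0)=1/N$. For $u\le u_0$, Rosenthal's inequality bounds the $L^q$ norm of $\|A-\bar A\|_F$ by $C_q\sqrt{\phi(u)}\,n/\sqrt N$. The matrix $V=A^{1/2}-\bar A^{1/2}$ solves $A^{1/2}V+V\bar A^{1/2}=A-\bar A$, so

$$\|V\|_F\le C\phi(u)^{-1/2}\|A-\bar A\|_F .$$

The Burkholder–Davis–Gundy inequality then bounds the $L^q$ norm of $\int_0^{u_0}V\,d\tilde B$ by $C_qn\sqrt{\log N/N}$.

The number of motions still running at time $u_0$ has bounded moments, and each contributes at most $2\sqrt{n/N}$ afterwards. The part of $g'$ after $u_0$ has a covariance of trace $O(n/N)$. Both remainders are within the claimed bound.

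Finally put $g=\Sigma^{-1/2}g'$. The $L^q$ norm of $g-g'=(I-\Sigma^{1/2})g$ is at most $C_q\|I-\Sigma\|_F$. ∎

## Appendix C. Norm of the operator on candidate pairs

We prove (11), using the following inequality of Haagerup and Thorbjørnsen [17, section 3]. Let $a_j$ be $d\times d$ matrices with $\|\sum a_j^*a_j\|\le1$ and $\|\sum a_ja_j^*\|\le1$. Let $W_j$ be independent $k\times k$ matrices of independent complex Gaussians of variance $1/k$. Then $S=\sum a_j\otimes W_j$ satisfies

$$E\operatorname{Tr}e^{tS^*S}\le dk\,e^{4t+4t^2/k},\qquad0\le t\le k/2 .$$

Taking $t=k/2$ shows that, if $dk\le e^k$, then $(E\|S\|^q)^{1/q}\le C$ for all $q\le k$.

We condition on the ideal patterns and put $q=\log^2T$.

*Decoupling.* Let $\tilde G'$ be an independent copy of $\tilde G$. By Jensen's inequality, the $L^q$ norm of the left side of (11) is at most that of $\|P(\tilde G\otimes\tilde G-\tilde G'\otimes\tilde G')P\|$. The matrices $A=(\tilde G+\tilde G')/\sqrt2$ and $B=(\tilde G-\tilde G')/\sqrt2$ are again independent copies of $\tilde G$, and

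$$\tilde G\otimes\tilde G-\tilde G'\otimes\tilde G'=A\otimes B+B\otimes A .$$

It is therefore enough to bound $P(A\otimes B)P$, conditionally on $B$.

The matrix $A$ is a sum, with weights $r^k$, of symmetric matrices having zero diagonal and independent standard Gaussian entries above it. By the triangle inequality we may take $A$ to be one such matrix.

*Block structure.* Divide $\mathcal I$ into classes according to the ideal pattern $\chi$. Let $R_\chi$ be the coordinate projection onto those $w'$ whose ideal pattern $\chi'(w')$ passes the test with $\chi$. Then $\sum_\chi R_\chi\preceq p2^KI$. The $(\chi,\psi)$ block of $P(A\otimes B)P$ is $A_{\chi\psi}\otimes R_\chi BR_\psi$.

Enlarge every class to size $n_0$ and add an independent Gaussian diagonal to $A$. Write the enlarged matrix as the symmetrised real part of a matrix with independent complex Gaussian entries. By Jensen's inequality and the triangle inequality, these operations cost only an absolute factor. We are left with

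$$\sqrt{n_0}\sum_{\chi,\psi}a_{\chi\psi}\otimes W_{\chi\psi},\qquad a_{\chi\psi}=e_{\chi\psi}\otimes R_\chi BR_\psi ,$$

where the $e_{\chi\psi}$ are matrix units and the $W_{\chi\psi}$ are as above with $k=n_0$. Now

$$\sum_{\chi,\psi}a_{\chi\psi}^*a_{\chi\psi}=\bigoplus_\psi R_\psi B\Big(\sum_\chi R_\chi\Big)BR_\psi\preceq p2^K\|B\|^2I ,$$

and the same bound holds for $\sum a_{\chi\psi}a_{\chi\psi}^*$. The coefficients have dimension $d\le2^KT$, so $dn_0\le e^{n_0}$ for large $T$.

The conditional $L^q$ norm is thus at most $C\sqrt{n_0\,p2^K}\,\|B\|\le C\sqrt{pT}\,\|B\|$. The $L^q$ norm of $\|B\|$ is at most $C\sqrt T$. Markov's inequality gives (11), with failure probability at most $e^{-\log^2T}$. ∎

## Appendix D. The maximum score estimator at high temperature

We prove Theorem 2(i). The division into small and large errors follows the method used for two matrices in [11, 12].

*Counting links.* An ordering $\pi$ has $T-1$ steps $s\to\pi(s)$. Call a step *forward* or *backward* if $\pi(s)-s$ equals $1$ or $-1$, and *false* otherwise. Let $k$ be the number of false steps. Only the true order and its reversal have $k=0$.

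An ordering with $k\ge1$ arises by cutting the true chain in $k$ places and then permuting and orienting the pieces. The number of such orderings is at most

$$\binom{T-1}k(k+1)!\,2^{k+1}\le(8T)^k .$$

Each two steps of $\pi$ define a *link*, which joins the pairs $\{s,t\}$ and $\{\pi(s),\pi(t)\}$. The score is the sum of $Z_eZ_{e'}$ over links, and each pair belongs to at most two links. Let $\mathsf L$ be the set of true links that $\pi$ lacks, and $\mathsf M$ the set of links of $\pi$ that are not true. Both sets have the same size $\nu$.

A link of $\pi$ is true if its two steps are both forward or both backward. The only other possibility is a crossing $\pi(s)=t+d$, $\pi(t)=s+d$ with $d=\pm1$. The two displacements in a crossing sum to $2d$, and neither equals $d$, so at least one of the two steps is false. Each step belongs to at most two crossings. There are thus at most $2k$ crossings, and

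$$\nu\ge k(T-1-k)+\binom k2-2k\ge k\,(T-k/2-4).\tag{D.1}$$

In particular $r^2\nu\ge c\log T$.

*Reduction to $G$.* Write $U_{\mathsf L}$ and $U_{\mathsf M}$ for the sums of $G_eG_{e'}$ over the two sets. Since $T\le N^{1/3-\epsilon}$, Proposition 1 gives $\|Z-G\|_F=o(1)$. With high probability we also have $\max|G_e|\le C\sqrt{\log T}$. Uniformly in $\pi$, the true score minus the score of $\pi$ is then

$$U_{\mathsf L}-U_{\mathsf M}+o\big(\sqrt{\nu\log T}\big)=U_{\mathsf L}-U_{\mathsf M}+o(r\nu).$$

Fix $\eta>0$ small compared with $\gamma$. It suffices to show that, with high probability, $U_{\mathsf L}-U_{\mathsf M}>\eta r\nu$ for all $\pi$ with $k\ge1$. By (7), $EU_{\mathsf L}\ge r\nu$ and $EU_{\mathsf M}\le vr^2\nu=o(r\nu)$.

*Few false steps.* Let $k\le\eta T$. Apply (8) to $U_{\mathsf L}-U_{\mathsf M}$, for which $\|A\|_F^2=\nu$, with $\theta=-r/2$. Together with (D.1) this gives

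$$P(U_{\mathsf L}-U_{\mathsf M}\le\eta r\nu)\le e^{-(1-C\eta)r^2\nu/4}\le e^{-(1-C'\eta)r^2kT/4}.\tag{D.2}$$

*Many false steps.* Let $k>\eta T$. Label each true step as kept forward, kept backward or cut. This labelling determines $\mathsf L$, apart from at most $2k$ crossings, whose total contribution is $O(T\log T)$. There are at most $3^T$ labellings. By (8) and a union bound, with high probability and simultaneously for all these orderings,

$$U_{\mathsf L}\ge r\nu-CT^{3/2}=(1-o(1))\,r\nu .$$

Now apply (8) to $U_{\mathsf M}$, for which $\|A\|_F^2=\nu/2$, with $\theta=r$. Since $\nu\ge k(T/2-4)$,

$$P\big(U_{\mathsf M}\ge(1-2\eta)r\nu\big)\le e^{-(1-C\eta)r^2\nu/2}\le e^{-(1-C'\eta)r^2kT/4}.\tag{D.3}$$

For small $\eta$, both (D.2) and (D.3) are at most $T^{-(1+\gamma/8)k}$. Summing over all orderings gives at most $\sum_{k\ge1}(8T^{-\gamma/8})^k$, which tends to zero. ∎
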